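# Local Likelihood Density Estimation at Cusps

Claude

*Autonomous unpublished manuscript*

## Abstract

The asymptotic theory of local likelihood density estimation excludes cusps of the support. This paper studies how far that restriction can be removed, for a known support, a fixed fitting point and a log density of Hölder smoothness $\beta$. On a compact subanalytic support, at any point whose neighborhoods have positive volume, that volume determines the minimax rate. Local likelihood attains the rate within a logarithmic factor, and its linearization attains it exactly. We also find the sharp bound on the limiting variance constant with uniform weights.

For general supports in two or more dimensions the conclusion fails, for every estimate and every $\beta>1$. Given only a power lower bound on the volume, we find the worst-case exponent for $\beta\le2$; it is attained along a sequence of sample sizes. At sufficiently sharp cusps, $\beta$ derivatives are in the worst case worth only of order $\log\beta$.

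*Some key words and phrases:* Boundary effects; Christoffel function; Local likelihood; Minimax rates; Subanalytic sets.

*AMS subject classifications:* Primary 62G07; Secondary 62G20, 32B20.

## 1 Introduction

Local likelihood, as developed by Loader (1996) and Hjort and Jones (1996), adjusts automatically to the boundary of the support. Loader's Theorem 1 gives an error of $O(h^{p+1})+O_p((nh^d)^{-1/2})$ for a fit of degree $p$ with bandwidth $h$, provided the support fills a positive fraction of the shrinking window. His first remark on that theorem notes that it does not cover the tip of the cusp
$$\{u\in R^2:\ 0\le u_1\le1,\ 0\le u_2\le u_1^2\},\tag{1}$$
an example due to Ruppert and Wand (1994).

Suppose the part of the support within distance $h$ of the fitting point has volume of order $h^\kappa$. One might expect to replace $d$ by $\kappa$, and so obtain the rate $n^{-\beta/(2\beta+\kappa)}$ for smoothness $\beta$. The difficulty is that the scaled moment matrix becomes singular. Nearly all the data may lie close to the zero set of a polynomial that does not vanish at the fitting point.

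Our aim is to find when the expected rate is correct. Section 2 sets up the problem. Section 3 shows that volume determines the rate on all compact subanalytic supports, and bounds the variance constant sharply. Section 4 gives lower bounds for other supports. For example, with $\beta=2$ the minimax rate at the tip of (1) is $n^{-2/7}$. A Lipschitz, area-preserving shear of (1) slows it to $n^{-4/15}$ along a subsequence, and no planar support with this volume growth is worse. Section 5 compares the two cases.

The closest earlier work is on local polynomial density estimation. Bertin, Klutchnikoff and Ouimet (2023) allow general domains, and identify the minimax rate at planar power cusps for smoothness at most one. Bertin and Klutchnikoff (2026) develop a minimax theory in terms of local volume and the cost of polynomial extrapolation. Their examples include an exponential cusp and a ladder-shaped domain with an oscillating rate. Gaïffas (2005) treats the related problem of a vanishing design density in one-dimensional regression. To our knowledge, the treatment of all subanalytic supports, the sharp constant and the exponents of Section 4 are new.

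## 2 The Estimate at a Boundary Point

Let $X_1,\ldots,X_n$ be independent with density $f$ on a known bounded measurable set $\mathcal X\subset R^d$. The fitting point is $0\in\mathcal X$. Write $B_h$ for the closed ball of radius $h$ about $0$, $|E|$ for the Lebesgue measure of a set $E$, and
$$V(h)=|\mathcal X\cap B_h|.$$
We assume throughout that $V(h)>0$ for all $h>0$.

Fix $\beta>0$ and let $\ell=\lceil\beta\rceil-1$. For a function $g$ on $R^d$, let $\|g\|_\beta$ be the maximum of the supremum norms of its partial derivatives of orders $0,\ldots,\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Fix $L>\big|\log|\mathcal X|\big|$, and let $\mathcal F$ consist of the densities on $\mathcal X$ of the form $e^g$ with $\|g\|_\beta\le L$. The minimax risk is
$$R_n=\inf_T\sup_{f\in\mathcal F}\{E_f(T-f(0))^2\}^{1/2}.$$

Let $\mathcal P$ be the space of polynomials of degree at most $p$, where $p\ge\ell$, and let $k+1$ be its dimension. The weight function $K$ takes values in $[0,1]$, vanishes outside $B_1$ and is bounded away from zero near the origin. Positive constants $c$ and $C$ may depend on $\mathcal X,\beta,L,p$ and $K$. The symbol $\asymp$ denotes equality up to such constants.

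**Definition 1 (Loader, 1996)** *The local likelihood estimate is $\hat f(0)=\exp\hat P(0)$, where $\hat P$ maximizes*
$$\mathcal L(P)=\sum_{i=1}^nK(X_i/h)P(X_i)-n\int_{\mathcal X}K(u/h)e^{P(u)}du$$
*over $\mathcal P$. If there is no maximizer, $\hat f(0)=0$.*

Let $A(u)$ be the vector of monomials $u^\alpha$ with $|\alpha|\le p$, and put $M(h)=\int_{\mathcal X\cap B_h}AA^Tdu$. Using uniform weights and replacing $e^P$ by $P$ in the likelihood equations gives the linearized estimate
$$\tilde f(0)=\frac1n\sum_{i=1}^nW_h(X_i),\qquad W_h(u)=A(0)^TM(h)^{-1}A(u)\,I(u\in B_h).$$
This is the type of estimate studied by Bertin, Klutchnikoff and Ouimet. We have $\int_{\mathcal X}W_hq=q(0)$ for $q\in\mathcal P$, and $\int_{\mathcal X}W_h^2=\tau(h)/V(h)$, where
$$\tau(h)=\sup_{0\ne q\in\mathcal P}\frac{V(h)\,q(0)^2}{\int_{\mathcal X\cap B_h}q^2}.$$
Taylor expansion and the Cauchy–Schwarz inequality give, for $f\in\mathcal F$,
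$$E_f(\tilde f(0)-f(0))^2\le C\tau(h)\left(h^{2\beta}+\frac1{nV(h)}\right).\tag{2}$$
The reciprocal Christoffel function $\tau(h)$ thus measures the cost of the polynomial fit. No other weights on $\mathcal X\cap B_h$ that reproduce $\mathcal P$ have a smaller $L^2$ norm than $W_h$.

For minimax bounds we use the modulus of continuity, following Donoho and Liu (1991):
$$\omega(\delta)=\sup\Big\{|\psi(0)|:\ \|\psi\|_\beta\le1,\ \int_{\mathcal X}\psi^2\le\delta^2\Big\}.$$
Define $h_n$ by $nV(h_n)h_n^{2\beta}=1$. Fix a smooth function $\chi$ supported in $B_1$, with $0\le\chi\le\chi(0)=1$.

**Lemma 1** *For large $n$, $R_n\asymp\omega(n^{-1/2})\ge ch_n^\beta$.*

**Proof:** Write $\omega=\omega(n^{-1/2})$. The function $ch_n^\beta\chi(u/h_n)$ shows that $\omega\ge ch_n^\beta$. In particular, $\sqrt n\,\omega\ge cV(h_n)^{-1/2}\to\infty$.

Take an admissible $\psi$ with $|\psi(0)|\ge\omega/2$. Let $f_0$ be uniform on $\mathcal X$, and let $f_1\propto e^{\eta\psi}$ for a small fixed $\eta>0$. Both belong to $\mathcal F$, and their normalizing constants differ by $O(n^{-1/2})$. Hence $|f_1(0)-f_0(0)|\ge c\omega$, while the chi-squared divergence is at most $C/n$. Le Cam's two-point bound gives $R_n\ge c\omega$.

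Conversely, every $\psi$ of finite norm satisfies $|\psi(0)|\le\omega(\|\psi\|_\beta+\sqrt n\|\psi\|_{L^2(\mathcal X)})$. By the Hahn–Banach theorem there is a $W$ with $\|W\|_{L^2(\mathcal X)}\le\sqrt n\,\omega$ and $|\psi(0)-\int_{\mathcal X}W\psi|\le\omega\|\psi\|_\beta$ for all such $\psi$. Since $\|e^g\|_\beta\le C$, the estimate $n^{-1}\sum W(X_i)$ has bias and standard deviation at most $C\omega$. □

## 3 Asymptotic Theory for Subanalytic Supports

A set is subanalytic if it is locally the projection of a relatively compact set described by analytic equations and inequalities; see Bierstone and Milman (1988). The class contains the semialgebraic sets, which are described by finitely many polynomial inequalities. It allows curved cusps, and several tangent cusps of different thicknesses at one point.

Theorem 1 gives rates of convergence and Theorem 2 gives the variance constant. The rates rest on the following lemma, which says that a polynomial cannot be much larger at the tip than on most of the window.

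**Lemma 2** *Let $\mathcal X$ be compact and subanalytic. There is $c>0$ such that, for all $q\in\mathcal P$ and $0<h\le1$,*
$$\big|\{u\in\mathcal X\cap B_{h/2}:\ |q(u)|\ge c|q(0)|\}\big|\ge cV(h).$$
*In particular, $V(h/2)\ge cV(h)$ and $\tau(h)\le c^{-3}$.*

**Proof:** We first parametrize $\mathcal X$. By the uniformization theorem (Bierstone and Milman, 1988, Theorem 0.1), it is the image of a compact $d$-dimensional analytic manifold under an analytic map $\pi$. Discard the components on which the Jacobian of $\pi$ vanishes identically, since their images are null.

Hironaka's resolution theorem (see Watanabe, 2009, Theorem 2.3) states that a nonzero analytic function becomes locally a monomial times a nonvanishing function after a proper analytic substitution. The substitution is invertible off the zero set, and its Jacobian has the same local form. Apply this in local coordinates to $|\pi|^2\det D\pi$. Each factor then also has this form.

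By compactness, and splitting coordinate cubes into orthants, we obtain finitely many maps $\phi:[0,1]^d\to\mathcal X$. Each is analytic near the closed cube, their images cover $\mathcal X$ up to a null set, and
$$C_0^{-1}y^a\le|\phi(y)|\le C_0y^a,\qquad|\det D\phi(y)|\asymp y^b.$$
Here $a$ and $b$ are vectors of nonnegative integers depending on $\phi$. Almost all fibers of $\phi$ are finite, and the finite fibers of a subanalytic map on a compact set have bounded cardinality. Changing variables therefore gives
$$|E|\asymp\sum_\phi\int_{\phi^{-1}(E)}y^b\,dy\qquad\text{for measurable }E\subset\mathcal X.\tag{3}$$

It suffices to treat small $h$, so we can ignore maps with $a=0$. Consider one of the others, with $a_1\ge1$ say. Write $y=(s,y')$ and $F(s)=q(\phi(s,y'))$. Then $F(0)=q(0)$. We claim that there are $c,\eta_0>0$, independent of $q$ and $y'$, such that
$$|F|\ge c|q(0)|\ \text{ on at least half of }[0,r],\qquad0<r\le\eta_0.\tag{4}$$
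Inequalities of this kind for analytic families are known (Roytwarf and Yomdin, 1997); we give a direct proof.

Normalize the coefficients of $q$ to lie on the unit sphere. Then $F$ is jointly analytic in $s$ and the parameter $(y',q)$, which ranges over a compact set. Rings of analytic germs are Noetherian. Hence near each point with $s=0$, some derivative $F^{(N+1)}$ is a combination of $F,\ldots,F^{(N)}$ with analytic coefficients. Differentiation gives the same for every larger $N$. By compactness there is a single $N$ such that
$$|F^{(N+1)}(s)|\le C\sum_{j\le N}|F^{(j)}(s)|$$
for all small $s$ and all parameters.

Let $T(s)=\sum_{j\le N}t_js^j$ be the Taylor polynomial of $F$, and put $S=\max_j|t_j|r^j\ge|q(0)|$. By Gronwall's inequality, on $[0,r]$,
$$|F-T|\le Cr^{N+1}\max_j|t_j|\le CrS.$$
Remez's inequality for polynomials of degree $N$ gives $|T|\ge2cS$ on at least half of $[0,r]$. This proves (4) for small $\eta_0$.

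Now fix $\eta\le\min(\eta_0,1/(2C_0^2))$. For given $y'$, the values $s\in[0,1]$ with $y^a\le C_0h$ form an interval $[0,\rho]$. It contains every $s$ with $\phi(y)\in B_h$, and $\phi(y)\in B_{h/2}$ whenever $s\le\eta\rho$. The set supplied by (4) with $r=\eta\rho$ carries at least a fraction $(\eta/2)^{b_1+1}$ of the measure $s^{b_1}ds$ on $[0,\rho]$. Integrating over $y'$, summing over $\phi$ and using (3) completes the proof. □

**Theorem 1** *Let $\mathcal X$ be compact and subanalytic.*

*(a) For large $n$, $R_n\asymp h_n^\beta$. This rate is attained by $\tilde f(0)$ with $h=h_n$.*

*(b) There is a constant $C_1$ with the following property. Suppose $f\in\mathcal F$, $n\ge2$, $0<h\le1$ and*
$$t=C_1\left(h^\beta+\sqrt{\frac{\log n}{nV(h)}}\right)\le1.$$
*Then, with probability at least $1-1/n$, $\hat P$ exists and $|\log\hat f(0)-\log f(0)|\le t$.*

**Remarks:**

i) The windows are ordinary balls. No adjustment to the direction or shape of the cusp is needed.

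ii) We do not know whether the logarithm in (b) can always be removed. The obstacle is that a polynomial may be small on most of the window but very large on a thin part of it.

**Proof of Theorem 1:** Part (a) follows from (2) and Lemmas 1 and 2.

For (b), let $P_0$ be the Taylor polynomial of $g$ of degree $\ell$, and put $\rho=P_0-g$. On $B_h$ we have $|e^\rho-1|\le b$, where $b=Ch^\beta$. Let $m=nV(h)$. Taking $C_1$ large ensures $b\le1/2$, $m\ge1$ and $t\ge4/n$.

Let $d\nu=nK(u/h)f(u)\,du$ on $\mathcal X$; this measure has mass at most $Cm$. Define
$$\Lambda(q)=\mathcal L(P_0+q)-\mathcal L(P_0)=\sum_iK(X_i/h)q(X_i)-\int e^\rho(e^q-1)\,d\nu.\tag{5}$$
Put $w=e^{q/2}-1$. Since $e^{Kx}-1\le K(e^x-1)$ for $0\le K\le1$,
$$\log Ee^{\Lambda(q)/2}\le\int\{w-e^\rho(w+w^2/2)\}\,d\nu\le\int(2b^2-w^2/8)\,d\nu.\tag{6}$$

Write $\|q\|$ for the maximum of $|q|$ on $B_h$. We claim that
$$\int w^2d\nu\ge cmt^2\qquad\text{if }|q(0)|\ge t/2\ \text{ or }\ \|q\|\ge n^p/2.\tag{7}$$
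Choose $\eta>0$ with $K\ge\eta$ on $B_\eta$. Lemma 2 gives $V(\eta h)\ge cV(h)$, and the same lemma at radius $\eta h$ settles the first case. For the second we use the inequality of Brudnyi and Ganzburg (1973):
$$\|q\|\le(4d|B_h|/|E|)^p\sup_E|q|,\qquad E\subset B_h.$$
Since $V(\eta h)\ge c/n$, it shows that $|q|\ge c$ on at least half of $\mathcal X\cap B_{\eta h}$. This proves (7).

Consider the compact convex set
$$\mathcal Q=\{q\in\mathcal P:\ |q(0)|\le t,\ \|q\|\le n^p\}.$$
Its boundary has a $1/n$-net with at most $(3n^{p+1})^{k+1}$ members. Subtract the constant $1/n$ from each member. For every $q\in\partial\mathcal Q$, one of the resulting polynomials $q'$ satisfies $q-2/n\le q'\le q$ on $B_h$, and so $\Lambda(q)\le\Lambda(q')+2$.

Each $q'$ satisfies a hypothesis of (7). For large $C_1$, (6) and Markov's inequality give
$$\Pr\{\Lambda(q')\ge-2\}\le\exp(1+Cmb^2-cmt^2)\le e\,n^{-cC_1^2/2}.$$
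By a union bound, with probability at least $1-1/n$ we have $\Lambda<0=\Lambda(0)$ on all of $\partial\mathcal Q$. Since $\Lambda$ is strictly concave, it then has a unique maximizer, which lies in $\mathcal Q$. □

For the variance constant we use a theorem of Comte, Lion and Rolin (2000). It states that the volumes of the fibers of a bounded subanalytic family are polynomials in globally subanalytic functions of the parameter and their logarithms. In one variable, these functions have convergent Puiseux expansions at $0$.

Each entry of $M(h)$ is a difference of two such volumes. For small $h$ it therefore belongs to the ring $\mathcal S$ of polynomials in $\log h$ whose coefficients are convergent Puiseux series. Every nonzero quotient $F$ of elements of $\mathcal S$ satisfies
$$F(h)\sim c_Fh^a(\log(1/h))^j,\qquad hF'(h)/F(h)\to a\quad(h\to0),\tag{8}$$
with $c_F\ne0$, $a$ rational and $j$ an integer. We call the value of $a$ for $F=V$ the *volume exponent* $\kappa$.

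**Theorem 2** *Let $\mathcal X$ be compact and subanalytic, with volume exponent $\kappa$. Then $\tau=\lim_{h\to0}\tau(h)$ exists, and*
$$\tau\le\prod_{0<|\alpha|\le p}\left(1+\frac\kappa{|\alpha|}\right)^2,\tag{9}$$
*where the product is over multi-indices. For $d\ge2$ and every rational $\kappa>d$, the right side is the supremum of $\tau$ over compact semialgebraic supports with volume exponent $\kappa$.*

**Remarks:**

i) The variance of $\tilde f(0)$ is asymptotic to $\tau f(0)/(nV(h))$ as $h\to0$. The bound (9) depends on the support only through $d$ and $\kappa$.

ii) The same constant governs local likelihood under an extra condition. Let $A_h$ be an orthonormal basis of $\mathcal P$ for the uniform distribution on $\mathcal X\cap B_h$, and suppose it is bounded there uniformly in $h$. This holds for (1) and for the supports (11) below. Let $K$ be the indicator of $B_1$, and let $m=nV(h)\to\infty$ with $mh^{2\beta}\to0$. Expanding (5) gives
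$$\Lambda(m^{-1/2}z^TA_h)=z^TZ_n-f(0)|z|^2/2+o(1)$$
uniformly for bounded $z$, where $Z_n$ converges to $N(0,f(0)I)$ by Lindeberg's theorem. By concavity the maximizer is $Z_n/f(0)+o_p(1)$. Since $|A_h(0)|^2=\tau(h)$, it follows that $\sqrt m(\hat f(0)-f(0))$ converges to $N(0,\tau f(0))$.

**Proof of Theorem 2:** Order the monomials with the constant last, and let $e_*$ be the last coordinate vector. Write $M=U^TU$, with $U$ upper triangular and having positive diagonal. The squared entries of $U$ are quotients of products of minors of $M$, so (8) applies to those that are not identically zero. Set
$$D(h)=hU'U^{-1},\qquad z(h)=Ue_*/\sqrt V.$$
Then $|z|=1$, and the last coordinate of $z$ is $\tau(h)^{-1/2}$.

The matrix $D$ is upper triangular, and its diagonal entries converge by (8). Let $\lambda_\alpha$ be the limit of the entry belonging to $u^\alpha$. Since $U_{\alpha\alpha}^2\le M_{\alpha\alpha}\le h^{2|\alpha|}V$,
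$$\lambda_\alpha\ge\kappa/2+|\alpha|.\tag{10}$$
Because $M(h)$ increases with $h$, the matrix $D+D^T=hU^{-T}M'U^{-1}$ is nonnegative definite. This bounds the off-diagonal entries of $D$ in terms of the diagonal ones. Let $D_0$ be any limit point of $D(h)$ as $h\to0$.

The coordinates of $z$ are bounded, so by (8) $z$ converges to a unit vector $z_0$. Also $hz'\to0$, because a coordinate with a nonzero limit has exponent zero. Passing to the limit in
$$hz'=\Big(D-\frac{hV'}{2V}\Big)z$$
gives $D_0z_0=(\kappa/2)z_0$.

We now use a Blaschke product, a standard device for dissipative operators:
$$\Theta=\prod_{0<|\alpha|\le p}(D_0-\lambda_\alpha I)(D_0+\lambda_\alpha I)^{-1}.$$
Each factor is a contraction, since for $\lambda>0$,
$$|(D_0+\lambda I)x|^2-|(D_0-\lambda I)x|^2=4\lambda x^TD_0x\ge0.$$
The hyperplane $e_*^\perp$ is invariant under $D_0$. On it, the eigenvalues of $D_0$ are the $\lambda_\alpha$ with $\alpha\ne0$. By the Cayley–Hamilton theorem, $\Theta$ annihilates this hyperplane. Using (10),
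$$e_*^Tz_0\ge|\Theta z_0|=\prod_{0<|\alpha|\le p}\frac{\lambda_\alpha-\kappa/2}{\lambda_\alpha+\kappa/2}\ge\prod_{0<|\alpha|\le p}\frac{|\alpha|}{|\alpha|+\kappa}.$$
This proves that $\tau$ exists and satisfies (9).

For sharpness, take $w_1=1$ and rationals $w_2,\ldots,w_d>1$ such that $\sum w_i<\kappa$ and the numbers $\alpha\cdot w$, $|\alpha|\le p$, are distinct. Put $\epsilon=(\kappa-\sum w_i)/(d-1)$ and
$$\mathcal X=\{u:\ 0\le u_1\le1,\ \ u_1^{w_i}\le u_i\le u_1^{w_i}(1+u_1^\epsilon)\text{ for }2\le i\le d\}.\tag{11}$$
The section at $u_1=s$ has measure $s^{\kappa-1}$. On this section, $|u|\sim s$ and $u^\alpha\sim s^{\alpha\cdot w}$ as $s\to0$.

The functions $h^{-\alpha\cdot w}u^\alpha$ are bounded on $\mathcal X\cap B_h$. Their Gram matrix under the uniform distribution converges to that of the powers $s^{\alpha\cdot w}$ in $L^2([0,1],\kappa s^{\kappa-1}ds)$, which is nonsingular. Hence $1/\tau$ is the squared distance in that space from $1$ to the span of the other powers. Müntz's distance formula (Borwein and Erdélyi, 1995, Chapter 4) gives
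$$\frac1\tau=\prod_{0<|\alpha|\le p}\left(\frac{\alpha\cdot w}{\alpha\cdot w+\kappa}\right)^2.$$
Letting $w\to(1,\ldots,1)$ completes the proof. □

## 4 Lower Bounds for General Supports

We now drop the subanalytic assumption. Theorem 3 gives a rate that volume alone guarantees, and Theorem 4 gives lower bounds. For real $\kappa\ge d$ and $0\le j\le\ell$, put
$$\gamma=\kappa-d+1,\qquad\kappa_j=\kappa+2j\gamma,\qquad s_j=\min(1,\beta-j),$$
and let
$$\theta=\prod_{j=0}^{\ell}\frac{\kappa_j}{\kappa_j+2s_j}.$$

**Theorem 3** *Let $\mathcal X$ be bounded and measurable, with $V(r)\ge cr^\kappa$ for $0<r\le1$. Then $R_n\le Cn^{-(1-\theta)/2}$.*

**Remarks:**

i) If $\beta\le1$ or $\kappa=d$, then $\theta=\kappa/(\kappa+2\beta)$, and we recover the rate $n^{-\beta/(2\beta+\kappa)}$.

ii) The exponent can be written as $\sigma/(2\sigma+\kappa)$, where the effective smoothness is $\sigma=\kappa(1/\theta-1)/2$. Since $\kappa_j\le(2j+1)\kappa$,
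$$\sigma\ge\sum_{j=0}^\ell\frac{s_j}{2j+1}\ge\tfrac12\log(2\beta+1).\tag{12}$$

**Proof of Theorem 3:** By Lemma 1 it suffices to show that $\omega(\delta)\le C\delta^{1-\theta}$ for $\delta\le1$. Let $\psi$ be admissible for $\omega(\delta)$, and put $\mu_j=\max_{|v|=1}|\partial_v^j\psi(0)|$. We claim that for $0\le j\le\ell$ and $0<r\le1$,
$$\mu_j\le C\Big(\delta r^{-\kappa_j/2}+\sum_{j<i\le\ell}\mu_ir^{i-j}+r^{\beta-j}\Big).\tag{13}$$

Choose $v$ attaining $\mu_j$. By Taylor's theorem, either the last two terms of (13) already give the bound, or $|\partial_v^j\psi|\ge\mu_j/2>0$ throughout $B_r$. Assume the latter. For $j=0$ we get $\delta^2\ge c\mu_0^2r^\kappa$, as required.

For $j\ge1$ we use the sublevel set estimate (Carbery, Christ and Wright, 1999): if $|F^{(j)}|\ge\mu$ on an interval, then $\{|F|\le t\}$ has length at most $C_j(t/\mu)^{1/j}$. Applying this to each chord parallel to $v$ gives
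$$|\{u\in B_r:|\psi(u)|\le t\}|\le Cr^{d-1}(t/\mu_j)^{1/j}.$$
When $t$ is a small multiple of $\mu_jr^{j\gamma}$, the right side is at most $V(r)/2$. Then $\delta^2\ge t^2V(r)/2\ge c\mu_j^2r^{\kappa_j}$, which proves (13).

Set $b_{\ell+1}=1$, and define $r_j$ and $b_j$ for $j=\ell,\ldots,0$ by
$$b_j=\delta r_j^{-\kappa_j/2}=b_{j+1}r_j^{s_j}.$$
Then $b_j/\delta=(b_{j+1}/\delta)^{\kappa_j/(\kappa_j+2s_j)}$, so $b_0=\delta^{1-\theta}$.

For $j<\ell$ we have $r_j^{\kappa_j+2}=r_{j+1}^{\kappa_{j+1}}$ and $\kappa_{j+1}\ge\kappa_j+2$. Hence $r_0\le\cdots\le r_\ell\le1$. It follows that $b_ir_j^{i-j}\le b_j$ for $j<i\le\ell$, and that $r_j^{\beta-j}\le b_j$. Downward induction, using (13) with $r=r_j$, gives $\mu_j\le Cb_j$. The case $j=0$ is the result. □

The examples are shears of a standard cusp. For measurable $\varphi$ with $0\le\varphi(s)\le s$, let
$$\mathcal X_\varphi=\{u:\ 0\le u_1\le1,\ \ |u_i|\le u_1\ (1<i<d),\ \ 0\le u_d-\varphi(u_1)\le u_1^\gamma\}.$$
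The section at $u_1=s$ has measure $2^{d-2}s^{\kappa-1}$, and $|u|\asymp s$ on it. Thus $V(r)\asymp r^\kappa$ for $r\le1$, whatever $\varphi$ may be. The choice $d=2$, $\kappa=3$, $\varphi=0$ gives (1).

**Theorem 4** *Let $d\ge2$, $\kappa>d$ and $\beta>1$.*

*(a) There is a Lipschitz $\varphi$ such that, on $\mathcal X_\varphi$, $R_n\ge cn^{-(1-\theta_1)/2}$ for infinitely many $n$, where*
$$\theta_1=\frac\kappa{\kappa+2}\cdot\frac{\kappa_1}{\kappa_1+2(\beta-1)}.$$

*(b) Let $\varphi(s)$ be the largest of the numbers $2^{-2^i}$, $i=0,1,\ldots$, not exceeding $s$, with $\varphi(0)=0$. Let $J$ be the least integer with $2^{J+1}-2\ge\beta$. If $\kappa\ge4J+2d-2$, then on $\mathcal X_\varphi$, for all large $n$,*
$$R_n\ge cn^{-4J/(4J+\kappa)}.$$

**Remarks:**

i) Since $\kappa_1>\kappa+2$, we have $\theta_1>\kappa/(\kappa+2\beta)$. So in (a), every estimate misses the rate $n^{-\beta/(2\beta+\kappa)}$ by a power of $n$ along a subsequence.

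ii) For $1<\beta\le2$ we have $\theta_1=\theta$. Theorem 3 is then sharp, with no logarithmic gap.

iii) In (b), $J<\log_2(\beta+2)$. Together with (12), this shows that for $\beta\ge2$ and $\kappa\ge4J+2d-2$, the worst-case exponent lies between two absolute constant multiples of $(\log\beta)/\kappa$.

**Proof of Theorem 4:** (a) Starting from $b_1=1/2$, put $a_i=b_i^{\kappa_1/(\kappa+2)}<b_i$ and $b_{i+1}=a_i/2$. Let $\varphi=a_i$ on $[a_i,b_i]$, and interpolate linearly between these intervals. Set $\varphi=a_1$ on $[b_1,1]$ and $\varphi(0)=0$. Then $0\le\varphi(s)\le s$, and $\varphi$ has Lipschitz constant at most 2.

Fix $i$, and write $a=a_i$ and $b=b_i$. For $a\le u_1\le b$, the support follows a hyperplane that misses the origin. Accordingly, take
$$\psi(u)=b^{\beta-1}(u_d-a)\chi(u/b).$$
By scaling, $\|\psi\|_\beta\le C$. On the support, $|u_d-a|\le a$ when $u_1\le a$, and $|u_d-a|\le b^\gamma$ when $a\le u_1\le b$. Therefore
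$$\int_{\mathcal X_\varphi}\psi^2\le Cb^{2\beta-2}(a^{\kappa+2}+b^{\kappa_1})=2C\delta^2,\qquad\delta=b^{\beta-1+\kappa_1/2}.$$
Also $|\psi(0)|=ab^{\beta-1}=\delta a^{-\kappa/2}=\delta^{1-\theta_1}$. Now apply Lemma 1 with $n=\lfloor\delta^{-2}\rfloor$.

(b) Let $a$ be the largest number of the form $2^{-2^i}$ with $a^{4J+\kappa}\le1/n$. For large $n$ we have $i\ge J$, and by maximality $\sqrt a>n^{-1/(4J+\kappa)}$. Put $b_j=a^{2^{-j}}$ for $0\le j\le J$, so that $\varphi=b_j$ on $[b_j,b_{j+1})$ for $j<J$. Take
$$\psi(u)=\chi(u/b_J)\prod_{j=0}^{J-1}(u_d-b_j)^{2^{j+1}}.$$
The polynomial has degree $2^{J+1}-2\ge\beta$, and its roots lie in $[0,b_J]$. Scaling therefore gives $\|\psi\|_\beta\le C$. Also $\psi(0)=a^{2J}$.

On the part of the support with $u_1<a$ we have $0\le u_d\le2a$, and so $|\psi|\le a^{2J}$. On the part with $b_j\le u_1<b_{j+1}$, the $j$th factor is at most $b_{j+1}^{\gamma2^{j+1}}=a^\gamma$, and the other factors are bounded. For $u_1\ge b_J$ the cutoff vanishes. The assumption on $\kappa$ says that $2\gamma\ge4J+\kappa$, so
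$$\int_{\mathcal X_\varphi}\psi^2\le C(a^{4J+\kappa}+a^{2\gamma})\le C/n.$$
Lemma 1 gives $R_n\ge ca^{2J}\ge cn^{-4J/(4J+\kappa)}$. □

## 5 Comparisons

Table 1 collects the results for the plane with $\beta=2$ and local linear fitting. A rate exponent $r$ corresponds to a root mean squared error of order $n^{-r}$.

| | $\kappa=3$ | $\kappa=4$ | $\kappa=6$ | rational $\kappa>2$ |
|---|---|---|---|---|
| Rate exponent, subanalytic support | $2/7$ | $1/4$ | $1/5$ | $2/(\kappa+4)$ |
| Rate exponent, worst support | $4/15$ | $2/9$ | $1/6$ | $4/(3\kappa+6)$ |
| Supremum of $\tau$, subanalytic support | $256$ | $625$ | $2401$ | $(\kappa+1)^4$ |

Table 1: Planar supports with $V(h)\asymp h^\kappa$. The second row is attained along a subsequence.

Among subanalytic supports with the same volume growth, shape affects the constant but not the rate. For local linear fitting on (1), a direct moment calculation gives $\tau=325/19$, or about 17. The supports (11) with the same volume exponent have $\tau$ arbitrarily close to 256. For local quadratic fitting the corresponding supremum is $62500$, so the asymptotic gain from a higher degree may require very large samples.

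Outside the subanalytic class, shape affects the rate, and the loss can be much larger at higher smoothness. For example, take $\beta=\kappa$ to be a large integer, with $d$ fixed. The unsheared cusp has minimax rate $n^{-1/3}$. After the shear of Theorem 4(b), the best possible exponent is of order $(\log\kappa)/\kappa$.

The results concern the value of the density at a fixed point. They do not cover derivative estimates, or fitting points that move with $h$. For $\beta>2$, Theorems 3 and 4 bound the worst-case exponent from both sides, but its exact value remains open.
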